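# Energy-Optimal Wireless Federated Learning without a Trusted Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated learning (FL) can draw differential privacy (DP) from receiver noise and thereby avoid spending energy on artificial noise. That noise, however, arises inside the server against which privacy is claimed. We determine the energy required when it is not trusted. Let $N$ devices average $d$-dimensional updates over the air with mean squared error $D$, under $\rho$-concentrated DP against a noiseless server that colludes with $c$ devices. We give a scheme, based on sparsification and coherent artificial noise, whose energy per device is of order

$$\frac{d}{N^2D}\left(1+\frac{c\,d}{(1+D)N^2\rho}\right).$$

Against an active server, this is optimal for every $c\le N/2$ among all interactive, nonlinear protocols that use fresh secret randomness in each round. When $c\ge N\min\{16D,1/4\}$, it is optimal among all protocols, even against a passive server, up to a factor that is at most polylogarithmic and is constant when $N^2\rho\ge d\log^3N$. The same law governs well-conditioned strongly convex learning. The converses rest on a tracing attack built from the innovation process of a nonlinear filter.

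## 1 Introduction

In over-the-air FL, devices transmit their updates simultaneously and the server receives a noisy sum. Zhang, Guo, Fang and Gong [1] used this to obtain client-level DP in their scheme PFELS. Artificial noise in millions of coordinates is expensive to transmit, so PFELS sparsifies the updates, lowers the transmit power, and lets the receiver noise act as a Gaussian mechanism.

This guarantee depends on the adversary's hardware. The devices cannot inspect the server's noise floor, and a server can raise their power by weakening its pilots [5]. The known remedy is for each device to add its own noise, which restores the cost that PFELS was designed to avoid. Is that cost a defect of existing schemes, or must every protocol pay it?

The answer depends on collusion. With trusted noise, the optimal energy is of order $E_{\rm int}=d/(N^2D)$. Without it, the energy becomes

$$\Theta\big(E_{\rm int}(1+c\chi)\big),\qquad \chi=\frac{d}{(1+D)N^2\rho}.\tag{1}$$

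Trust in the receiver can therefore be dropped at constant cost for up to $1/\chi$ colluders. Beyond that point the energy grows linearly in $c$.

Our contributions are as follows.

- We give a scheme that attains (1). Devices in a cluster transmit the same secret noise, which adds in amplitude just as their updates do.
- We prove a matching converse for every $c\le N/2$, against an active server, for protocols with fresh keys (Theorem 5). Bandwidth, encoders, interaction and the correlation of keys across devices are arbitrary.
- We prove a converse for unrestricted protocols against a passive server when $c\ge N\min\{16D,1/4\}$ (Theorem 6). It covers persistent keys, trusted setup and secure computation over the channel.
- We extend both bounds to the total energy of strongly convex FL.

## 2 Related Work

Receiver noise was used for DP in [1]–[3], with multi-antenna extensions in [9], [10]. Seif et al. [4] supplement it with independent artificial noise. Closest to our threat model, Hasırcıoğlu and Gündüz [5] exclude receiver noise from the privacy accounting because of pilot attacks. These works analyze particular linear schemes and do not bound the energy of general protocols.

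Correlated noise has mainly been designed to *cancel* in the sum, either against eavesdroppers [6], [7] or against a server that sees individual messages [8]. Our noise reinforces in the sum. A common jamming signal is a familiar idea in physical-layer security [11], and our normalized projection follows Asi et al. [12]. What is new in the scheme is the tradeoff with collusion and its optimality.

Existing converses treat non-private over-the-air estimation [13], the bit cost of secure aggregation [14], and selection from private aggregates [15]. To our knowledge, none gives an energy cost of privacy. Our attack belongs to the tracing family [16]. Unlike the usual tracing attacks, it targets the unknown channel code rather than the released estimate.

## 3 Preliminaries

| Notation | Definition |
|---|---|
| $N,\ d,\ c$ | Number of devices, dimension, number of colluders |
| $D,\ \rho,\ E$ | Distortion, privacy parameter, energy per device |
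| $D_{\rm tc}=d/(N^2\rho)$ | Order of the error of a trusted curator's Gaussian mechanism |
| $E_{\rm int}=d/(N^2D)$ | Order of the energy with trusted noise |
| $k_D=d/(1+D)$ | Effective dimension |
| $\chi=k_D/(N^2\rho)$ | Energy overhead per colluder |
| $D'=\min\{D,1/64\}$ | Scale of the hard inputs |

We write $a\gtrsim b$ if $a\ge b/C$ for an absolute constant $C$. Information is measured in nats.

### 3.1 Federated Learning

The devices minimize $f=\frac1N\sum_i f_i$, where $f_i$ is private to device $i$. The basic step is *aggregation*: device $i$ holds an update $v_i$ in the unit ball of $\mathbb R^d$, and the server outputs an estimate $\hat v$ of $\bar v=\frac1N\sum_i v_i$.

A protocol has *distortion* $D$ if $\mathbb E\|\hat v-\bar v\|^2\le D$ for all inputs. When $D>1/64$, we also require $\mathbb E\hat v=\bar v$. This excludes trivial estimates and covers the high-variance unbiased updates produced by sparsification.

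### 3.2 Differential Privacy

Two inputs are neighbors if they differ only in the data of one device.

**Definition 1 ([17]).** A mechanism is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for every $\alpha>1$, its output laws on neighboring inputs have Rényi divergence of order $\alpha$ at most $\alpha\rho$.

Our converses use only the consequence that the Kullback–Leibler (KL) divergence is at most $\rho$. Appendix D treats $(\epsilon,\delta)$-DP.

**Theorem 1 ([17]).** Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\psi$ is $\psi^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition.

### 3.3 Filtering

For processes on $[0,n]$, put $\langle a,b\rangle_*=\mathbb E\int_0^n a_\tau\cdot b_\tau\,d\tau$, with associated norm $\|\cdot\|_*$. We identify a sequence $(a_\ell)$ with the process equal to $a_\ell$ on the slot $(\ell-1,\ell]$.

A *system* consists of a hidden variable $\Omega$, a known variable $U$, and an observation $d\xi=a\,d\tau+dB$. Here $B$ is a standard vector Brownian motion independent of $(\Omega,U)$, and $a_\ell$ is a function of $(\Omega,U,\xi_{[0,\ell-1]})$. Its *filter* is $\hat a_\tau=\mathbb E[a_\tau\mid\mathcal F_\tau]$, where $\mathcal F_\tau=\sigma(U,\xi_{[0,\tau]})$.

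**Theorem 2 ([18]–[20]).** Suppose $\|a\|_*<\infty$.

1. The innovation $\xi-\int\hat a\,d\tau$ is a Brownian motion for $(\mathcal F_\tau)$.
2. $I(\Omega;\xi\mid U)=\frac12\|a-\hat a\|_*^2$.
3. Let $\Omega$ take finitely many values. Let a second system with the same $(\Omega,U)$ have drift $a'$ and filter $\hat a'$. If these functionals are evaluated along the first system, then $\|\hat a-\hat a'\|_*\le\|a-a'\|_*$.

Part 3 is data processing. By Girsanov's formula, the two squared norms are twice the KL divergences between the laws of $(U,\xi)$ and of $(\Omega,U,\xi)$, respectively.

## 4 Model and Privacy Goal

### 4.1 Wireless Communication Model

There are $n$ slots, with $n$ finite but arbitrary. Let $x_{i,\ell}$ be the signal of device $i$ as it reaches the server's single antenna, after phase correction and in units of the noise standard deviation $\sigma_0$. Then

$$s_\ell=\sum_{i=1}^N x_{i,\ell},\qquad y_\ell=s_\ell+z_\ell,$$

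where the $z_\ell$ are independent standard Gaussians.

The server holds randomness $R_0$, and device $i$ holds a key $R_i$, which includes its private coins. The tuple $R=(R_0,\dots,R_N)$ has any joint law independent of the inputs and the noise. We do not charge for distributing it.

Before slot $\ell$, the server broadcasts a function of $(R_0,y_{<\ell})$ over an ideal downlink. The signal $x_{i,\ell}$ is any function of $v_i$, $R_i$ and the broadcasts so far. The output is a function of $(R_0,y)$.

A protocol has *energy* $E$ if $\|x_i\|_*^2\le E$ for every device and every input. For a device with channel gain $h_i$, this corresponds to transmit energy $\sigma_0^2E/|h_i|^2$.

**Definition 2 (Fresh keys).** A protocol has *fresh keys* if the following hold.

- The slots are divided into rounds, with one broadcast at the start of each.
- In round $t$, device $i$ uses only $v_i$, the broadcasts so far, and a key $R_i^t$.
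- $R_0$ and the tuples $R^t=(R_1^t,\dots,R_N^t)$ are mutually independent.

Keys within a round may be arbitrarily correlated, and a device may keep any state computed from its input and the broadcasts. The aggregation steps of [1]–[4] and [6] have this form.

### 4.2 Adversarial Model and Privacy Goal

The server colludes with a set $\mathcal C$ of at most $c$ devices. Its *view* consists of $R_0$, $y$, the noiseless signal $s$, and the inputs and keys of $\mathcal C$.

**Definition 3.** A protocol is *$(\rho,c)$-private against a passive server* if, for every such $\mathcal C$, the view is $\rho$-zCDP with respect to each device outside $\mathcal C$.

A fresh-key protocol is *$(\rho,c)$-private against an active server* if this remains true when each broadcast is an arbitrary randomized function of the view in earlier rounds. The energy limit must then hold under these broadcasts too.

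Distortion is always measured with the honest, noisy receiver.

**Assumption 1.** $N\ge8$, $0<\rho\le1$, $0\le c\le N/2$, and $48D_{\rm tc}\le D\le d$.

We make this assumption throughout. It implies

$$N^2D'\ge1,\qquad \chi\le2D',\qquad k_D/D'\ge N^2E_{\rm int}/2.\tag{2}$$

## 5 FLCN: Federated Learning with Coherent Noise

### 5.1 Proposed Learning Scheme

Partition the devices into $J$ clusters $\mathcal K_1,\dots,\mathcal K_J$ whose sizes differ by at most one.

**Algorithm 1** (one round of FLCN, with parameters $k,\beta,J$).

1. The server broadcasts a uniformly random $A\in\mathbb R^{k\times d}$ with orthonormal rows. This is a random rotation followed by $\mathrm{rand}_k$ sparsification.
2. The members of $\mathcal K_j$ share a secret $\zeta_j\sim\mathcal N(0,I_k)$, independent across clusters and rounds.
3. Device $i\in\mathcal K_j$ sets $q_i=\|v_i\|\,Av_i/\|Av_i\|$, with $q_i=0$ if $Av_i=0$, and sends
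$$x_i=\beta q_i+\frac{\sigma}{|\mathcal K_j|}\zeta_j,\qquad \sigma^2=\frac{4\beta^2}{J\rho}.$$
4. The server outputs $\hat v=A^\top y/(N\beta\gamma)$, where $\gamma=\mathbb E\|Ae_1\|$.

Each cluster delivers noise of amplitude $\sigma$, while each member transmits only $\sigma/|\mathcal K_j|$. The choice $J=N$ gives ordinary independent noise.

**Lemma 1.** The output is unbiased, and

$$\mathbb E\|\hat v-\bar v\|^2\le\frac{3d}{k}\mathbf 1_{k<d}+\frac{3d}{N^2\beta^2}+12D_{\rm tc},\qquad \mathbb E\|x_i\|^2\le\beta^2\Big(1+\frac{16Jk}{N^2\rho}\Big).$$

*Proof.* See Appendix A. ∎

### 5.2 The Energy Minimization Problem

We study the following problem, in which the entire protocol is the design variable:

$$\mathbf{P1}\qquad\min\ E\quad\text{subject to distortion }D\text{ and }(\rho,c)\text{-privacy}.$$

Section 6 bounds its value from above, and Section 7 from below.

## 6 Privacy and Convergence Analysis

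### 6.1 Privacy Analysis

**Theorem 3.** If $J\ge2c$, Algorithm 1 is $(\rho,c)$-private against an active server. With $\beta^2=12E_{\rm int}$ and $k=\min\{d,\lceil6d/D\rceil\}$, it has distortion $D$ and energy at most $12E_{\rm int}(1+128J\chi)$. In particular, $J=\max\{1,2c\}$ gives energy $O(E_{\rm int}(1+c\chi))$.

*Proof.* Condition on the broadcast and on the keys of the clusters that meet $\mathcal C$. At least $J/2$ clusters remain. They contribute Gaussian noise of variance at least $J\sigma^2/2=2\beta^2/\rho$ to each coordinate of $s$. For every $A$ we have $\|q_i\|\le1$, so the sensitivity is at most $2\beta$. Theorem 1 gives $\rho$-zCDP.

The three error terms in Lemma 1 are at most $D/2$, $D/4$ and $D/4$. The energy bound follows from $k\le\min\{d,7d/D\}\le8k_D$. ∎

The proof tolerates incorrect channel knowledge. If the gains left after precoding lie in $[g_-,g_+]\subset(0,\infty)$, the privacy parameter is at most $\rho(g_+/g_-)^2$. In particular, a common rescaling of the pilots has no effect on privacy.

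If the receiver noise is trusted, one may instead take $\sigma=0$, since $2\beta^2\le\rho$. The energy is then $12E_{\rm int}$ even with $k=d$. Sparsification saves energy in FLCN by reducing the number of coordinates that artificial noise must cover.

### 6.2 Convergence Analysis

**Assumption 2.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, and $\|\nabla f_i\|\le C_1$ on a closed convex set $\Theta$. Let $\kappa=L/\mu$, and let $\theta^*$ minimize $f$ over $\Theta$.

**Theorem 4.** Suppose $1536\kappa D_{\rm tc}\le D\le1/256$. Projected gradient descent with FLCN attains $\mathbb E\|\theta^T-\theta^*\|^2\le DC_1^2/\mu^2$ in $T=\lceil\kappa\ln(8/D)\rceil$ rounds. The whole run is $(\rho,c)$-private against an active server and has energy $O(\kappa^2E_{\rm int}(1+c\chi))$.

*Proof.* Let $\alpha=1-1/(4\kappa)$. In round $t=T-1-j$, aggregate the vectors $\nabla f_i(\theta^t)/C_1$, clipped to the unit ball. Use $k=d$, $J=\max\{1,2c\}$, and

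$$\rho_j=\frac{\rho\alpha^j}{4\kappa},\qquad D_j=\frac{D}{8\alpha^{2j}},\qquad\beta_j^2=\frac{12d}{N^2D_j}.$$

Privacy follows from $\sum_j\rho_j\le\rho$. Since $D_j\ge48d/(N^2\rho_j)$, Lemma 1 gives an unbiased estimate with error at most $D_j$.

Use step size $1/L$. Co-coercivity, strong convexity and nonexpansiveness of the projection give

$$\mathbb E\|\theta^{t+1}-\theta^*\|^2\le(1-1/\kappa)\,\mathbb E\|\theta^t-\theta^*\|^2+C_1^2D_j/L^2.$$

We have $\|\theta^0-\theta^*\|\le2C_1/\mu$ and $1-1/\kappa\le\alpha^4$. After unrolling, the initial term and the noise terms each contribute at most $DC_1^2/(2\mu^2)$. By Lemma 1, the total energy is at most

$$96E_{\rm int}\sum_j\big(\alpha^{2j}+64\kappa JD_{\rm tc}\alpha^j\big).$$

The claim follows because $\sum_j\alpha^j\le4\kappa$ and $D_{\rm tc}\le2\chi$. ∎

## 7 Minimum Energy under a DP Guarantee

Both converses follow the same plan. Random colluders act as a poll of the network. By subtracting their rescaled signals from $s$, the server removes all but about $V=N^2E/c$ of the interference energy, however the keys are correlated. It then correlates the residual with an innovation process. The interference cannot predict this process, but a device whose signal carries useful information must be correlated with it.

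### 7.1 Three Lemmas

**Lemma 2 (Polling).** Let $\|a_j\|_*^2\le E$ for $j\in[K]$, and let $\mathcal S\subseteq[K]$ be a uniformly random set of size $K'$. If $(a_{j,\tau})_j$ is independent of $\mathcal S$ for each $\tau$, then

$$\Big\|\frac1{K'}\sum_{j\in\mathcal S}a_j-\frac1K\sum_{j}a_j\Big\|_*^2\le\frac E{K'}.$$

*Proof.* At a fixed time, the sample mean is conditionally unbiased with variance at most $\sum_ja_{j,\tau}^2/(KK')$. Take expectations and integrate. ∎

**Lemma 3 (Innovation test).** Let $P_1,P_0$ be laws of $(r_\ell,w_\ell)_{\ell\le n}$ with finite second moments and $\mathrm{KL}(P_1\|P_0)\le\rho$. Suppose that under $P_0$, in some filtration, $r$ is predictable and $w$ is adapted, with each $w_\ell$ standard Gaussian given the past. Then

$$\mathbb E_1\sum_\ell r_\ell w_\ell\le\Big(2\rho\,\mathbb E_1\sum_\ell r_\ell^2\Big)^{1/2}.$$

*Proof.* For $t>0$, successive conditioning gives $\mathbb E_0\exp\big(t\sum r_\ell w_\ell-\frac{t^2}2\sum r_\ell^2\big)=1$. The Donsker–Varadhan inequality yields $t\,\mathbb E_1\sum r_\ell w_\ell\le\rho+\frac{t^2}2\mathbb E_1\sum r_\ell^2$. Optimize over $t$. ∎

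We next define the hard inputs. Take disjoint groups $\mathcal G_1,\dots,\mathcal G_G$ of $m$ devices each, with

$$2D'N^2\le Gm^2\le6D'N^2.\tag{3}$$

All members of $\mathcal G_g$ hold $\omega_g$, where the $\omega_g$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. Every other device holds $0$.

For the analysis, split the receiver noise as $z=\sum_gz_g$, with independent Gaussian parts of variance $1/G$. Set $\eta_g=\sum_{j\in\mathcal G_g}x_j+z_g$ and $\eta=(\eta_g)_g$.

**Lemma 4 (Accuracy requires information).** If the protocol has distortion $D$, then $I(\omega_g;\eta\mid R)\ge k_D/64$ for some $g$.

*Proof.* See Appendix B. ∎

By (2), the choice $G=1$ and $m=\lceil N\sqrt{2D'}\rceil$ satisfies (3). Theorem 2(2) then gives $k_D/64\le m^2E/2$. Hence every protocol, private or not, obeys the elementary bound

$$E\ge E_{\rm int}/384.\tag{4}$$

### 7.2 Fresh Keys and an Active Server

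**Theorem 5.** Among fresh-key protocols that are $(\rho,c)$-private against an active server, the value of **P1** is $\Theta(E_{\rm int}(1+c\chi))$. If the devices' keys must also be mutually independent, it is $\Theta(E_{\rm int}(1+N\chi))$, even for $c=0$.

*Proof.* Theorem 3 gives the upper bounds. For the first lower bound we may assume $c\ge1$, by (4). Put $V=N^2E/c$. Use the hard inputs with one group $\mathcal G$ of size $m=\lceil N\sqrt{2D'}\rceil$. Write $\omega$ for its vector and $v_j^\omega$ for the resulting inputs.

*Step 1: a simulated run.* The server chooses a uniformly random coalition $\mathcal S$ of size $c$. It draws substitute keys $R'$, round by round, from the conditional law of the device keys given $R_{\mathcal S}$. Thus $R'$ agrees with the real keys on $\mathcal S$ and is conditionally independent of them.

The server simulates the protocol with inputs $v^\omega$, keys $R'$, and noise given by the increments of a Brownian motion $B$. It sends the simulated broadcasts to the real devices. Their replies do not influence the simulation.

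Let $s'=\sum_jx_j'$ be the simulated antenna signal. Consider the system

$$d\xi=s'\,d\tau+dB,\qquad\Omega=(\omega,R'),\qquad U=(\mathcal S,R).$$

Its filter $\hat s$ depends on the real device keys only through $R_{\mathcal S}$. The server can therefore compute the innovation increments $w_\ell$. Put $e=s'-\hat s$ and $M=\|e\|_*^2$. Theorem 2(2), the chain rule and Lemma 4 give $M\ge k_D/32$.

*Step 2: real devices are correlated with $e$.* Let $x_j[v]$ be the signal of real device $j$ on input $v$ under the simulated broadcasts. In round $t$, each of the families $(x_j[v_j^\omega])_j$, $(x_j[0])_j$ and $(x_j')_j$ is independent of $\mathcal S$. Indeed, each is a function of $(\omega,R_0,B,R'^{<t})$ and one of $R^t,R'^t$. Since keys are fresh, the joint law of these variables does not depend on $\mathcal S$.

Consider the four processes

$$\tilde s=\frac N{N-c}\sum_{j\notin\mathcal S}x_j[v_j^\omega],\qquad\sum_jx_j[v_j^\omega],\qquad\frac Nc\sum_{j\in\mathcal S}x_j[v_j^\omega]=\frac Nc\sum_{j\in\mathcal S}x_j',\qquad s'.$$

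By Lemma 2, consecutive ones are within $\sqrt V$ in $\|\cdot\|_*$. Also $\langle s',e\rangle_*=M$. Each $\mathbf 1_{j\notin\mathcal S}\,x_j[0]$ is predictable and hence orthogonal to $e$. Therefore

$$M-3\sqrt{VM}\le\langle\tilde s,e\rangle_*=\frac N{N-c}\sum_{j\in\mathcal G}\langle\mathbf 1_{j\notin\mathcal S}\,x_j[\omega],e\rangle_*.\tag{5}$$

*Step 3: privacy limits each correlation.* Fix $j\in\mathcal G$. In world 0, every real device holds $0$. In world 1, device $j$ holds $\omega$ instead. The server forms

$$r=\mathbf 1_{j\notin\mathcal S}\Big(s-\frac Nc\sum_{i\in\mathcal S}x_i[0]\Big).$$

Given $(\omega,\mathcal S)$, privacy bounds the KL divergence between the two laws of $(r,w)$ by $\rho$. When $j\in\mathcal S$, these laws coincide. Convexity gives the same bound without conditioning.

In world 0, $r$ is predictable. In world 1, $r$ is $\mathbf 1_{j\notin\mathcal S}\,x_j[\omega]$ plus a predictable process, and Lemma 2 gives $\|r\|_*\le2\sqrt E+\sqrt V\le2\sqrt V$. The increment of $B$ in slot $\ell$ is independent of $r_\ell$. Lemma 3 now yields

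$$\langle\mathbf 1_{j\notin\mathcal S}\,x_j[\omega],e\rangle_*=\mathbb E_1\sum_\ell r_\ell w_\ell\le\sqrt{8\rho V}.$$

Substitute this in (5) and use $3\sqrt{VM}\le M/2+9V/2$. We obtain

$$k_D/32\le M\le9V+4m\sqrt{8\rho V}.$$

By (2) and (3), it follows that

$$V\gtrsim\min\{k_D,\ \chi k_D/D'\}\gtrsim\chi N^2E_{\rm int}.$$

Thus $E\gtrsim c\chi E_{\rm int}$. Together with (4), this proves the first claim.

*Independent keys.* Take $\mathcal S=\emptyset$, $V=NE$ and $\tilde s=\sum_jx_j[v_j^\omega]$. Given $\omega$ and the broadcasts so far, the differences $x_j[v_j^\omega]-x_j'$ in a round are independent and centered. Hence $\|\tilde s-s'\|_*^2\le2V$.

In Step 3, subtract from $s$ the conditional mean of $\sum_ix_i[0]$ given the broadcasts so far. The remainder again has energy at most $V$ in world 0. The rest of the proof is unchanged and gives $E\gtrsim N\chi E_{\rm int}$. ∎

### 7.3 Unrestricted Protocols and a Passive Server

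Devices with persistent keys could detect a simulated run, for example by checking that their earlier signals were included. The next attack only observes the real run.

**Theorem 6.** Suppose $c\ge16ND'=N\min\{16D,1/4\}$. Every protocol with distortion $D$ that is $(\rho,c)$-private against a passive server has

$$E\gtrsim E_{\rm int}\left(1+\frac{c\chi}{1+\sqrt{\chi\log^3N}}\right).$$

*Proof.* By (4), we may assume $c\ge4$. Let $m=2^H$ be the largest power of two not exceeding $\min\{c/2,2N\sqrt{D'}\}$. Put $G=\lceil2D'N^2/m^2\rceil$. Then $m\ge2$ and (3) holds. The groups fit, because

$$Gm\le\max\{8D'N^2/c,\ 2N\sqrt{D'}\}+m\le N.$$

Fix the index $g$ supplied by Lemma 4, and put $V=N^2E/c$.

*Step 1: decomposing the group's channel.* Order $\mathcal G_g$ uniformly at random as $j_1,\dots,j_m$. The target will be $j_1$. Let $\mathcal B_p=\{j_1,\dots,j_{2^p}\}$, and let $\bar x$ be the average signal of $\mathcal B_H\setminus\mathcal B_{H-1}$. Define

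$$u_0=x_{j_1},\qquad u_p=\sum_{j\in\mathcal B_p\setminus\mathcal B_{p-1}}(x_j-\bar x)\quad(1\le p<H).$$

The group's total signal is $(m-1)\bar x+\sum_{p<H}u_p$.

Put $\lambda=2G$ and $\Lambda=\lambda(m-1)^2$. Realize $z_g$ as the slot increments of $\lambda^{-1/2}B^\circ+(\lambda H)^{-1/2}\sum_{p<H}B^p$, where the Brownian motions are independent. Define

$$d\xi^\circ=\sqrt\Lambda\,\bar x\,d\tau+dB^\circ,\qquad d\xi^p=\sqrt{\lambda H}\,u_p\,d\tau+dB^p.$$

Let $\mathcal S$ be a uniformly random set of $\lceil c/2\rceil$ devices outside $\mathcal G_g$. Take $\Omega=\omega_g$. Let $U$ consist of $R$, the ordering, $\mathcal S$, and all $\omega_{g'},z_{g'}$ with $g'\ne g$.

For $0\le p<H$, *system $p$* observes

$$\xi^\circ,\qquad(\xi^0+\dots+\xi^p)/\sqrt{p+1},\qquad\xi^{p+1},\dots,\xi^{H-1}.$$

Together with $U$, these observations determine $\eta$, $y$ and the broadcasts causally. Each is therefore a system in the sense of Section 3.3. Let $\hat x^p$ be its filter for $\bar x$, and put $M_p=\|\bar x-\hat x^p\|_*^2$.

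*Step 2: the coalition's filter.* The coalition is $(\mathcal G_g\setminus\{j_1\})\cup\mathcal S$, which has at most $c$ members. It knows $z=y-s$, and it draws the Brownian motions from their conditional law given $z$. This reproduces the correct joint law, since the run depends on them only through $z$. The coalition can thus generate every channel above except $\xi^0$.

For a candidate vector $\omega$, let $a^\iota(\omega)$ be the drift that the colluders would produce on channel $\iota\ne0$ from input $\omega$, their keys and the actual broadcasts. Give $\omega$ a weight proportional to

$$\exp\sum_{\iota\ne0}\Big(\int_0^\tau a^\iota(\omega)\,d\xi^\iota-\frac12\int_0^\tau a^\iota(\omega)^2\,d\tau'\Big).\tag{6}$$

Let $\tilde x_\tau$ be the corresponding weighted average of $\bar x_\tau(\omega)$. By Bayes' rule, $\tilde x$ is the exact filter of system 0 whenever the drift of $\xi^0$, as a function of $(\Omega,U,\xi)$, does not depend on $\Omega$.

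The next lemma shows that the target stays correlated with the prediction error, although the coalition must leave out its channel.

**Lemma 5.** On the hard inputs,

$$\frac{k_D}{32}\le\Lambda M_{H-1}+5\lambda mE,\qquad\langle u_0,\bar x-\tilde x\rangle_*\ge\frac{M_{H-1}}2-\frac{26H^{3/2}E}{m-1}.$$

The proof is in Appendix C.

*Step 3: the test.* Let $w_\ell$ be the slot increments of $\xi^\circ-\sqrt\Lambda\int\tilde x\,d\tau$, and set

$$r=s-\sum_{j\in\mathcal G_g\setminus\{j_1\}}x_j-\frac{N-m}{|\mathcal S|}\sum_{j\in\mathcal S}x_j=:u_0+\nu.$$

World 1 uses the hard inputs. World 0 replaces the input of $j_1$ by $0$. Given all the $\omega_{g'}$, the ordering and $\mathcal S$, the pair $(r,w)$ is the same randomized function of the view in both worlds. Its laws therefore have KL divergence at most $\rho$.

In world 0, both $u_{0,\ell}$ and $\nu_\ell$ are functions of $U$ and $y_{<\ell}$. Hence $r$ is predictable and $\tilde x$ is the exact filter. By Theorem 2(1), Lemma 3 applies.

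In world 1, neither the run nor $w$ depends on $\mathcal S$, and $\nu$ averages to zero over $\mathcal S$. Lemma 2 gives $\|r\|_*^2\le E+2V\le3V$. Consequently,

$$\sqrt\Lambda\,\langle u_0,\bar x-\tilde x\rangle_*=\mathbb E_1\sum_\ell r_\ell w_\ell\le\sqrt{6\rho V}.$$

Combine this with Lemma 5 and $\Lambda\le\lambda m^2\le12D'N^2$ to obtain

$$\frac{k_D}{64}\le\sqrt{72D'N^2\rho V}+\frac{348H^{3/2}D'N^2E}{m}.$$

If the first term is the larger, then (2) gives $E\gtrsim c\chi E_{\rm int}$. Otherwise $E\gtrsim E_{\rm int}\,m/H^{3/2}$. In that case, use $H\le\log_2N$ and

$$m\ge\min\{c/4,\ N\sqrt{D'}\}\ge c\sqrt{\chi/2}$$

to get $E\gtrsim c\chi E_{\rm int}/\sqrt{\chi\log^3N}$. Together with (4), this proves the theorem. ∎

**Corollary 1.** Among all protocols and against a passive server, the value of **P1** is $\Theta(E_{\rm int}(1+c\chi))$ in each of the following cases:

1. $c\ge N\min\{16D,1/4\}$ and $N^2\rho\ge k_D\log^3N$.
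2. $D=48D_{\rm tc}$ and $N^3\rho^2\ge d^2$, for every $c\le N/2$.

*Proof.* The first case follows from Theorems 3 and 6. In the second, $\chi\le D_{\rm tc}\le N^{-1/2}$, so $\chi\log^3N$ is bounded. If Theorem 6 does not apply, then $c\chi\le16ND\chi\le768$, and (4) suffices. ∎

**Corollary 2.** Let $D\le1/256$. The lower bounds of Theorems 5 and 6, with distortion $4D$, apply to every learner in the respective protocol class that guarantees $\mathbb E\|\hat\theta-\theta^*\|^2\le DC_1^2/\mu^2$ under Assumption 2. For bounded $\kappa$, Theorem 4 is therefore optimal in the same senses.

*Proof.* Take $f_i(\theta)=\frac\mu2\|\theta-\frac{C_1}{2\mu}v_i\|^2$ on the ball of radius $C_1/(2\mu)$. Then $2\mu\hat\theta/C_1$ estimates $\bar v$ with error at most $4D\le1/64$, so unbiasedness is not required. ∎

## 8 Numerical Evaluation

When $J$ divides $N$, the calculation in Appendix A shows that artificial noise multiplies the energy of a unit update by exactly $1+4Jk/(N^2\rho)$. The table evaluates this factor for the CIFAR-10 model of [1], with $d=9{,}750{,}922$, $k\approx0.3d$, and $\rho=1$ for the round. These are evaluations of the formula, not training experiments.

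| $N$ | Independent noise ($J=N$) | FLCN, $c=100$ | FLCN, $c=10$ | FLCN, $c=0$ |
|---|---|---|---|---|
| $10^3$ | 11,702 | 2,341 | 235 | 12.7 |
| $10^4$ | 1,171 | 24.4 | 3.34 | 1.12 |
| $10^5$ | 118 | 1.23 | 1.02 | 1.001 |

Trusted receiver noise saves a great deal of energy in small networks. In large networks with limited collusion, coherent noise removes almost all of that advantage.

## 9 Conclusion

Without a trusted noise floor, private over-the-air aggregation costs a factor of order $1+c\chi$ in energy, and sparsification with coherent noise attains this factor. The energy concern that motivated PFELS is thus unavoidable under heavy collusion, while it disappears for up to $1/\chi$ colluders.

Three limitations remain. For $1/\chi\ll c<16ND'$, optimality is proved only for fresh keys and an active server. Our attacks are not computationally efficient, so they do not rule out savings under computational privacy. Finally, the server is assumed to have one antenna, and additional antennas could separate the clusters' noise.

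## Appendix A: Proof of Lemma 1

The vector $\mathbb E A^\top q_i$ is invariant under every orthogonal map that fixes $v_i$. Its inner product with $v_i$ is $\gamma\|v_i\|^2$. It therefore equals $\gamma v_i$, which proves unbiasedness.

The variable $X=\|Ae_1\|^2$ satisfies

$$\mathbb EX=\frac kd,\qquad\mathbb EX^2=\frac{k(k+2)}{d(d+2)}\le\frac{3k^2}{d^2}.$$

Hölder's inequality gives $\gamma^2\ge(\mathbb EX)^3/\mathbb EX^2\ge k/(3d)$.

Since $\|A^\top q_i\|\le1$, the projection contributes variance at most $\gamma^{-2}\le3d/k$. It contributes none when $k=d$. The two sources of noise contribute

$$\frac{k(1+J\sigma^2)}{N^2\beta^2\gamma^2}\le\frac{3d}{N^2\beta^2}+12D_{\rm tc}.$$

Finally, $\mathbb E\|x_i\|^2=\beta^2\,\mathbb E\|q_i\|^2+k\sigma^2/|\mathcal K_j|^2$, and $|\mathcal K_j|\ge N/(2J)$. This calculation holds for any broadcast that is independent of the current keys. ∎

## Appendix B: Proof of Lemma 4

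Given $R$, the past of $\eta$ determines all broadcasts. The likelihood of $\eta$ is therefore a product over $g$ of factors, each depending on the inputs only through $\omega_g$. This is the rectangle property of communication protocols. It shows that the $\omega_g$ are independent given $(R,\eta)$.

Put

$$\hat\omega_g=\mathbb E[\omega_g\mid R,\eta],\qquad\phi=\frac1G\sum_g\mathbb E\|\hat\omega_g\|^2,\qquad Q=\mathbb E\|\bar v\|^2=\frac{Gm^2}{N^2}\ge2D'.$$

By conditional independence, the minimum mean squared error for $\bar v$ given $(R,\eta)$ is $Q(1-\phi)$. The output $\hat v$ is a function of $(R,\eta)$.

If $D\le1/64$, then $Q(1-\phi)\le D\le Q/2$, so $\phi\ge1/2$. Otherwise $\hat v$ is unbiased, and $Q\hat v/(Q+D)$ has error at most $QD/(Q+D)$. This gives $\phi\ge Q/(Q+D)\ge1/(1+32D)$. In both cases $\phi\ge1/(32(1+D))$.

The coordinates of $\omega_g$ are independent scaled signs, independent of $R$. Superadditivity of information and Pinsker's inequality give

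$$I(\omega_g;\eta\mid R)\ge\frac d2\,\mathbb E\|\hat\omega_g\|^2.$$

Choose $g$ with $\mathbb E\|\hat\omega_g\|^2\ge\phi$. ∎

## Appendix C: Proof of Lemma 5

*Sizes of the components.* The run is independent of the random ordering. Apply Lemma 2 twice, comparing each average with the mean of the whole group. It follows that the average signal over any $K'\le m/2$ fixed positions of the ordering is within $2\sqrt{E/K'}$ of $\bar x$.

For $p<H$, define $e_p=2^{-p}\sum_{j\in\mathcal B_p}x_j-\bar x$ and $u_{\le p}=u_0+\dots+u_p$. Then

$$\|e_p\|_*^2\le4\cdot2^{-p}E,\qquad\|u_p\|_*^2\le2^{p+1}E,\qquad\|u_{\le p}\|_*^2\le9\cdot2^pE.\tag{7}$$

*The first inequality.* Let $I_p$ be the information about $\omega_g$ in system $p$, given $U$. The variable $U$ is independent of $\omega_g$, and together with the observations of system $H-1$ it determines $(R,\eta)$. Lemma 4 and Theorem 2(2) give

$$k_D/32\le2I_{H-1}\le\Lambda M_{H-1}+\lambda\|u_{\le H-1}\|_*^2\le\Lambda M_{H-1}+5\lambda mE.$$

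*Successive filters are close.* System $p-1$ refines system $p$, so $I_p\le I_{p-1}$. Expand both sides by Theorem 2(2). On the shared channels $\xi^{p+1},\dots,\xi^{H-1}$, the finer system has the smaller filtering error. Drop the nonnegative error on the merged channel of system $p$, and bound the errors on its two replacements by their drift energies. This gives

$$\Lambda(M_p-M_{p-1})\le\lambda H\big(\|u_p\|_*^2+\|u_{\le p-1}\|_*^2\big)\le7\lambda H2^pE.$$

Since the filtrations are nested,

$$\|\hat x^p-\hat x^{p-1}\|_*^2=M_p-M_{p-1}\le\frac{7H2^pE}{(m-1)^2}.\tag{8}$$

Summing over $p$ and using $m\le2(m-1)$, we obtain

$$M_0\ge M_{H-1}-\frac{14HE}{m-1}.\tag{9}$$

*From half of the group to one device.* Put $\Xi_p=\langle e_p,\bar x-\hat x^p\rangle_*$. We have $u_{\le p}=\bar x+\sum_{j\in\mathcal B_p}(x_j-\bar x)$. Hence reordering the members of $\mathcal B_p$ changes neither the observations of system $p$ nor their likelihood, and it leaves $\bar x-\hat x^p$ unchanged.

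Averaging over this reordering turns $e_{p-1}$ into $e_p$. Therefore $\langle e_{p-1},\bar x-\hat x^p\rangle_*=\Xi_p$. By (7) and (8),

$$|\Xi_{p-1}-\Xi_p|=|\langle e_{p-1},\hat x^p-\hat x^{p-1}\rangle_*|\le\frac{8\sqrt H\,E}{m-1}.$$

At the top level, $|\Xi_{H-1}|\le\frac12M_{H-1}+4E/m$.

Since $u_0=\bar x+e_0$, we have $\langle u_0,\bar x-\hat x^0\rangle_*=M_0+\Xi_0$. Combining these bounds with (9) gives

$$\langle u_0,\bar x-\hat x^0\rangle_*\ge\frac{M_{H-1}}2-\frac{\big(14H+4+8(H-1)\sqrt H\big)E}{m-1}.\tag{10}$$

*Removing the target's channel.* Compare system 0 with the system obtained by setting the drift of $\xi^0$ to zero. By (6), the filter for $\bar x$ in the second system is $\tilde x$. Theorem 2(3) gives $\Lambda\|\hat x^0-\tilde x\|_*^2\le\lambda HE$. Hence

$$|\langle u_0,\hat x^0-\tilde x\rangle_*|\le\frac{\sqrt H\,E}{m-1}.$$

Adding this error to (10) proves the second inequality. ∎

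## Appendix D: Approximate Differential Privacy

The lower bounds of Theorems 5 and 6 also hold for $(\epsilon,\delta)$-DP, with $\rho$ replaced by $\epsilon^2$, under the following conditions: $\epsilon\le1$, no device's realized energy ever exceeds $P$, and $\delta\le\epsilon^2\min\{1,E_{\rm int}/(N^4P^2)\}$.

Only Lemma 3 needs to be replaced. Let $Z=\sum_\ell r_\ell w_\ell$, and let $p_0,p_1$ be the densities of $(r,w)$ in the two worlds. Privacy gives

$$|p_1-p_0|\le2\epsilon p_0+\delta_0+\delta_1,$$

where $\delta_0=(e^{-\epsilon}p_0-p_1)_+\le p_0$ and $\delta_1=(p_1-e^\epsilon p_0)_+\le p_1$ each have mass at most $\delta$. Since $\mathbb E_0Z=0$, the Cauchy–Schwarz inequality yields

$$\mathbb E_1Z\le(2\epsilon+\sqrt\delta)\sqrt{\mathbb E_0Z^2}+\sqrt{\delta\,\mathbb E_1Z^2}.$$

In both attacks, $\mathbb E_0Z^2=\mathbb E_0\sum r_\ell^2\le4V$, and $\sum r_\ell^2\le4N^2P$ surely. We may assume $E\le P$. In world 1, the squared norm of the drift of $w$ is $M\le N^2P$ in Theorem 5, and at most $2\Lambda E+2\lambda HE=O(N^2P)$ in Theorem 6. Therefore $\mathbb E_1Z^2=O(V+N^4P^2)$.

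By (4), $V\gtrsim E_{\rm int}$. It follows that $\mathbb E_1Z=O(\epsilon\sqrt V)$, which is the estimate both proofs require. ∎
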